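# How Many Clusters Does Correlation Clustering Find in the Node Features Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation Clustering leaves the number of clusters to its objective function. We ask which number the objective selects in the Node Features Model (NFM) of Majmudar and Vavasis, with $n$ nodes, $k$ true clusters and Dirichlet features. For $k=2$ it selects the true clusters. For every $k\ge3$, with high probability, every optimal solution contains $\Omega(\log n)$ large spurious clusters. For large fixed $k$, the cluster sizes obey a power law: up to constant factors, the number of clusters with at least $m\ge3$ nodes lies between $(n/m)^{1-2/k-0.96^k}$ and $(n/m)^{1-2/k}$, for $m$ up to a constant fraction of $n$. The proof represents clusters by balls that overlap at most orthogonally, up to a small error. The Kabatiansky–Levenshtein packing bound then shows that these balls leave room for new clusters at every scale.

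## 1 Introduction

Consider $n$ objects with a real weight on each pair, positive if the objects are similar and negative if they are not. Correlation Clustering [2] seeks a partition that maximizes the total weight inside the parts. The number of parts is an output of the problem. When the data come from a model with $k$ true clusters, one would hope that this output is $k$, apart from isolated outliers. In this work, we show that in a natural feature-based model it grows with $n$, and that for large $k$ the growth exponent is $1-2/k$ up to an error exponentially small in $k$.

The model is the NFM of Majmudar and Vavasis [9], who study two semidefinite programming (SDP) algorithms for it. Their Example 3.2 is a 25-node instance on which the algorithm based on Swamy's relaxation [12] turns three weakly attached nodes into a spurious cluster. They regard this as a limitation of that algorithm. We show that on large graphs the objective itself forces such clusters, and we count them. To our knowledge, the number of clusters in an optimal solution has not been studied for this model.

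Veldt, Wirth and Gleich [13] prove the closest structural result. If the weight matrix is positive semidefinite of rank $d$, then some optimal solution has at most $d+1$ clusters. Their argument is that two clusters whose vector sums have positive inner product should be merged, and we use the same observation. They also show that a single negative eigenvalue makes the problem NP-hard. For $k\ge3$, the linearized NFM weights have rank $k$ and exactly one negative eigenvalue.

Joachims and Hopcroft [6] bound the error of the optimal solution when a planted partition is observed through independent edge noise. Davis and Sethuraman [4] prove a consistency theorem for modularity clustering of random geometric graphs, with the number of clusters bounded in advance. In Bayesian statistics, Miller and Harrison [10] show that Pitman–Yor mixtures are inconsistent for the number of components. That conclusion resembles ours, but the mechanism is different.

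We borrow three tools: Grothendieck's inequality, applied to cut norms as in Alon and Naor [1]; the packing bound of Kabatiansky and Levenshtein [7]; and the dyadic, one-sided local lemma argument of Peres and Schlag [11].

**Notation.** We write $\Delta$ for the unit simplex in $\mathbb R^k$, $\mathbf e$ for the all-ones vector, $\mathbf e_j$ for a standard basis vector, and $\|\cdot\|$ for the Euclidean norm. We put $v_+=\max(v,0)$, and $\operatorname{avg}$ denotes an average over a finite set. "With high probability" (w.h.p.) refers to $n\to\infty$ with the model parameters fixed, and $n$ is always assumed large.

## 2 Problem Formulation

### 2.1 Node Features Model

**Definition 2.1 (NFM [9]).** Draw $n$ independent feature vectors from a distribution on $\Delta$, and identify each node with its feature vector. Distinct nodes $x,y$ are joined by an edge of weight $\log\frac{x\cdot y}{1-x\cdot y}$. The *true cluster* $V_j$ consists of the nodes with $x_j>1/2$. Such a node is a *fringe node* if $x_j<1/\sqrt2$. Nodes in no true cluster are *stray*.

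Throughout, the distribution is Dirichlet with parameter $\alpha$, and $a\in(0,1]$ is a number such that $a\le\alpha_j\le1/a$ for all $j$. The experiments in [9] use $k=3$ and $\alpha=0.3\,\mathbf e$. Positive constants $c,C$ depend **only on $a$**, while $c_*,C_*$ may also depend on $k$ and $\alpha$. Their values may change from line to line.

Put
$$K(x,y)=2\,x\cdot y-1,\qquad \phi=\operatorname{artanh},\qquad w(x,y)=\phi(K(x,y)).$$
The edge weights are $2w(x,y)$. We also use the formula for $w$ when $x=y$. A *clustering* is a partition of the nodes, and its parts are *clusters*. Its *value* is the sum of $w$ over unordered pairs of distinct nodes in a common cluster. Maximizing the value is equivalent to maximizing agreements. Let $N_m$ be the number of clusters with at least $m$ nodes. Our question is the following.

> *How many clusters does an optimal clustering of an NFM graph have, and how large are they?*

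### 2.2 Stable Clusterings

Call a clustering *stable* if its value cannot be increased by removing a set $S$ of nodes from their clusters and making $S$ a new cluster. This is the local search move of [3]. Optimal clusterings are stable, and all our results hold simultaneously for all stable clusterings.

Write $D(x)$ for the cluster of $x$, and let $f(x)=\sum_{y\in D(x)\setminus\{x\}}w(x,y)$.

**Lemma 2.2.** *Almost surely, every stable clustering has the following properties.*

*(a) For a cluster $D$ and $A\subseteq D$, the sum of $w$ over $A\times(D\setminus A)$ is non-negative. In particular $f\ge0$. For distinct clusters $D,D'$, the sum of $w$ over $D\times D'$ is non-positive.*

*(b) Each cluster with at least two nodes lies in a single $V_j$.*

*(c) Every non-empty node set $S$ contains a node $y$ with*
$$\sum_{y'\in D(y)\setminus\{y\}}w(y,y')_+\ \ge\ \frac1{2|S|}\sum_{x,x'\in S,\ x\ne x'}w(x,x').$$

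*(d) If $x\neq y$ lie in the same $V_j$, then*
$$f(x)\ \ge\sum_{y'\in D(y)\setminus\{x,y\}}\big(w(x,y')-w(y,y')\big)-1 .$$

*Proof.* For (a), take $S=A$ and $S=D\cup D'$. Part (b) follows from (a), because edges at stray nodes and edges between different true clusters are negative. For (c), making $S$ a cluster gains half the double sum on the right. It loses at most the left side summed over $y\in S$.

For (d), if $x\in D(y)$ then the sum equals $f(x)-f(y)\le f(x)$. Otherwise, taking $S=D(y)\cup\{x\}$ gives $f(x)\ge\sum_{y'\in D(y)}w(x,y')$. Subtract $f(y)\ge0$ from the right side. Finally, $x\cdot y>1/4$ gives $K(x,y)>-1/2$ and so $w(x,y)>-1$. ∎

### 2.3 Geometry of the Feature Space

Call $q(x)=K(x,x)$ the *height* of $x$. Then
$$K(x,y)=\tfrac12\big(q(x)+q(y)\big)-\|x-y\|^2. \tag{1}$$
In the hyperplane containing $\Delta$, the points of height zero form a $(k-2)$-dimensional sphere $\Sigma$. For $k\ge3$ it is tangent to each edge of $\Delta$ at the midpoint.

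By (1), nodes of height about $r^2$ attract each other over distances of about $r$. Nodes just outside $\Sigma$ that no large cluster accepts therefore form clusters of their own. Section 3 finds such nodes near the midpoints of the edges. Section 4 finds them near a subset of $\Sigma$ of almost full dimension.

## 3 A Logarithmic Cascade of Clusters

### 3.1 Warmup

For $k=2$ we have $K(x,y)=(x_1-x_2)(y_1-y_2)$. All edges inside a true cluster are positive, so by Lemma 2.2 the true clustering is the only stable one.

For $k\ge3$, use the coordinates
$$s_x=x_1-x_2,\qquad z_x=1-x_1-x_2,\qquad u_x=(x_3,\dots,x_k)/z_x .$$
Then
$$K(x,y)=s_xs_y-z_x-z_y+z_xz_y(1+2u_x\cdot u_y). \tag{2}$$
A node lies in $V_1$ exactly when $z<s$, and then $z<1/2$. Since $\phi'\ge1$, any $x,y\in V_1$ satisfy
$$K(x,y)\ge s_xs_y-z_x-z_y,\qquad w(x,y)\le\phi(s_xs_y)-\tfrac14(z_x+z_y). \tag{3}$$
The leading part of (2) is homogeneous under $(s,z)\mapsto(\lambda s,\lambda^2z)$. This suggests that a spurious cluster near the midpoint $s=z=0$ should recur at all smaller scales.

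### 3.2 Theoretical Guarantees

**Theorem 3.1.** *Let $k\ge3$. There are $c_*>0$ and $\lambda\in(0,1)$, depending on $k$ and $\alpha$, such that the following holds w.h.p. For each $j$, every stable clustering has distinct clusters $D_i$, $1\le i\le c_*\log n$, which consist of fringe nodes of $V_j$ and satisfy $|D_i|\ge\lambda^in\ge\sqrt n$.*

Thus any prescribed number of spurious clusters appear, each with a constant fraction of the nodes. They lie near the midpoint of an edge, as do the three nodes in Example 3.2 of [9].

If Swamy's relaxation has a $0/1$ optimal solution, that solution is an optimal clustering and so contains these clusters. It follows that the Laplacian condition for exact recovery in [9, Theorem 3.1] fails w.h.p., as the experiments there suggest.

### 3.3 Proofs

By symmetry we take $j=1$. We track the dependence on $k$, because Section 4 needs constants that depend only on $a$.

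Let $\beta=\alpha_3+\dots+\alpha_k$. The vector $u$ is independent of $(s,z)$, and $(s,z)$ has density
$$\kappa\,\beta z^{\beta-1}x_1^{\alpha_1-1}x_2^{\alpha_2-1},\qquad \kappa=\frac{\Gamma(\beta+\alpha_1+\alpha_2)}{2\,\Gamma(\beta+1)\Gamma(\alpha_1)\Gamma(\alpha_2)}\in[c^\beta,C^\beta].$$
Since $\beta\ge a$, constant factors can be absorbed into $c^\beta$ and $C^\beta$.

Let $M(\sigma,\zeta)$ count the nodes of $V_1$ with $s\le\sigma$ and $z\le\zeta$. For $\tau\le1/6$, let $S_\tau\subseteq V_1$ be the set of nodes with $\tau\le s\le2\tau$ and $z\le\tau^2/4$. Put $t_n=n^{-1/(16\beta+8)}$. W.h.p., for all $\sigma\ge t_n^2$, $\zeta\ge t_n^4$ and $t_n\le\tau\le1/6$,
$$M(\sigma,\zeta)\le n\sigma(C\zeta)^\beta,\qquad |S_\tau|\ge n\tau(c\tau^2)^\beta,\qquad \sum_{y}\log^2(1/z_y)\le Cn. \tag{4}$$
The first two bounds hold in expectation by integrating the density; for $\sigma>1/4$, integrate over all $s$. By the Vapnik–Chervonenkis inequality, w.h.p. all these counts are within $n^{2/3}$ of their means, while the right sides are at least $c_*n^{3/4}$. The third bound is the law of large numbers, since $z$ stochastically dominates a $\mathrm{Beta}(a,2/a)$ variable.

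We now assume (4) and fix a stable clustering. For a cluster $D$, let $\bar s,\bar z$ be the means of $s,z$ over $D$.

Suppose $|D|\ge2$ and $D$ contains some $x\in V_1$ with $s_x\le t$, where $t_n\le t\le1/2$. Since $\phi(v)\le2v$ on $[0,1/2]$, (3) gives $0\le f(x)\le|D|(2t\bar s-\bar z/4)$. By Markov's inequality, at least half of $D$ has $s\le4\bar s$ and $z\le4\bar z$. Therefore
$$\bar z\le8t\bar s,\qquad |D|\le n\sigma(Ct\sigma)^\beta\quad\text{for every }\sigma\ge\max(\bar s,t_n^2). \tag{5}$$

**Lemma 3.2.** *There is $c_1\in(0,1]$, depending only on $a$, such that the following hold for $t_n\le\tau\le1/6$.*

*(a) The cluster $D$ of some $y\in S_\tau$ satisfies $|D|\ge2$ and $|D|\bar s\ge n\tau^2(c\tau^2)^\beta$.*

*(b) If $x\in V_1$ has $s_x\ge6\tau$ and $z_x\le c_1\tau s_x$, then $f(x)\ge s_x\,n\tau^2(c\tau^2)^\beta$.*

*Proof.* By (3), $w\ge\tau^2/2$ on $S_\tau\times S_\tau$. Also $w(y,y')_+\le4\tau s_{y'}$ for $y\in S_\tau$ and $y'\in V_1$. So Lemma 2.2(c) and (4) give (a).

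Compare (a) with (5), taking $t=2\tau$ and $\sigma=\max(\bar s,t_n^2)$. This gives $(\sigma/\tau)^{2+\beta}\ge c^\beta$, so $\sigma\ge c_2\tau$ for some $c_2=c_2(a)\le1$. Since $c_2\tau>t_n^2$, we get $\bar s\ge c_2\tau$. Set $c_1=c_2/8$.

Let $x$ be as in (b) and let $y'\in D$. By (2), $K(y,y')\le3\tau s_{y'}-z_{y'}$. Hence (3) gives
$$K(x,y')-K(y,y')\ge\tfrac12s_xs_{y'}-z_x.$$
If the left side is negative, both values of $K$ lie in $[-1/2,1/2]$, where $\phi'\le4/3$. In either case, $w(x,y')-w(y,y')\ge\frac12s_xs_{y'}-2z_x$. By Lemma 2.2(d),
$$f(x)\ge|D|\big(\tfrac12s_x\bar s-2z_x\big)-2\ge\tfrac14s_x|D|\bar s-2 .$$
By (a), $s_x|D|\bar s$ tends to infinity uniformly, and (b) follows. ∎

The next lemma shows that a cluster which comes close to the midpoint stays close to it.

**Lemma 3.3.** *There are $t_0>0$ and $L\ge1$, depending only on $a$, with the following property. Let $t_n\le t\le t_0$, and let $D$ be a cluster with $|D|\ge2$ that contains a node of $V_1$ with $s\le t$. Then $s_x\le Lt$ and $z_x\le Lt^2$ for all $x\in D$.*

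*Proof.* We first keep $D$ away from the vertex $\mathbf e_1$, where the weights are unbounded. By (5) with $\sigma=1$, we have $|D|\le n(Ct)^\beta$. For $y\in V_1$ we have $x\cdot y\le1-z_y$, so $w(x,y)\le\log(1/z_y)$. Cauchy–Schwarz and (4) now give $f(x)\le n(Ct)^{\beta/2}$ for all $x\in D$.

Suppose some $x\in D$ had $s_x\ge1-c_1/24$. Then $z_x\le c_1/24$, and Lemma 3.2(b) with $\tau=1/12$ gives $f(x)\ge nc^\beta$. This is impossible if $t_0$ is small. Consequently $\phi(s_xs_y)\le Cs_xs_y$ on $D\times D$.

Put $\sigma=\max(\bar s,t)$. For $x\in D$, (3) gives $0\le f(x)\le Cs_x\sigma|D|-(|D|-1)z_x/4$. Together with (5), this yields
$$z_x\le C\sigma s_x,\qquad f(x)\le s_x\,n\sigma^2(Ct\sigma)^\beta. \tag{6}$$
So whenever a node of $D$ satisfies the hypotheses of Lemma 3.2(b) for some $\tau$, we have
$$\tau^{2+2\beta}\le C^\beta\sigma^{2+\beta}t^\beta. \tag{7}$$

We use (7) twice. By (5), the mean of $z+8t\bar s-16ts$ over $D$ is non-positive. Hence some $x\in D$ has $s_x\ge\bar s/2$ and $z_x\le16ts_x$. If $\bar s\ge192t/c_1$, then (7) applies with $\tau=\bar s/12$ and $\sigma=\bar s$, and gives $\bar s\le Ct$. Thus $\sigma\le Ct$ in every case.

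Now (6) shows that all $x\in D$ satisfy $z_x\le C_1ts_x$, for some $C_1=C_1(a)\ge1$. If $s_x\ge6C_1t/c_1$, then (7) applies with $\tau=s_x/6$ and gives $s_x\le Ct$. So $s_x\le Ct$ and $z_x\le Ct^2$ throughout $D$. ∎

*Proof of Theorem 3.1.* Let $\tau_i=\lambda_0^i$, where $\lambda_0=\min(t_0/2,1/(6L))$. For $\tau_i\ge t_n$, let $D_i$ be the cluster given by Lemma 3.2(a). It contains a node with $s\ge\tau_i$. By Lemma 3.3, all its nodes have $s\le2L\tau_i\le\tau_{i-1}/3$. So the $D_i$ are distinct. They consist of fringe nodes because $x_1\le(1+s_x)/2\le2/3$. Finally,
$$|D_i|\ge\frac{n\tau_i^2(c\tau_i^2)^\beta}{2L\tau_i}\ge\lambda^in$$
for a suitable $\lambda$. Choose $c_*$ so that $\tau_i\ge t_n$ and $\lambda^i\ge n^{-1/2}$ for $i\le c_*\log n$. ∎

## 4 A Power Law for the Cluster Sizes

### 4.1 Theoretical Guarantees

A region of width $r$ along $\Sigma$ and height $r^2$ above it holds about $nr^k$ nodes, and there is room for about $r^{2-k}$ such regions. One cluster per region would give $N_m\approx(n/m)^{1-2/k}$. The next two theorems show that this count is an upper bound, and that it is nearly attained for large $k$.

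**Theorem 4.1.** *Let $k\ge5$, and suppose that any $k-2$ entries of $\alpha$ sum to more than $1$. W.h.p., every stable clustering satisfies*
$$N_m\le C_*\,(n/m)^{1-2/k}\qquad\text{for all }3\le m\le n.$$

**Theorem 4.2.** *For each $a\in(0,1]$ there is $k_0(a)$ such that the following holds for $k\ge k_0(a)$. W.h.p., every stable clustering satisfies*
$$N_m\ge c_*\,(n/m)^{1-2/k-0.96^k}\qquad\text{for all }3\le m\le c_*n.$$
*The bound remains true if only clusters consisting of fringe nodes are counted.*

For large $k$, both theorems apply to uniform features and to $\alpha=0.3\,\mathbf e$. In particular, for any $\gamma<1$ there is a fixed $k$ for which the optimal clustering has more than $n^\gamma$ clusters of size at least three.

The idea behind Theorem 4.2 is as follows. A cluster attracts, approximately, the points of $\Sigma$ in a ball about its centroid. Since merging clusters does not help, two balls of radius $\rho$ have centers at least about $\sqrt2\rho$ apart. Shrinking them by a factor $\sqrt2$ gives a packing. In high dimension $j$, the balls of one radius therefore cover a fraction at most about $(\sqrt2\cdot2^{-0.599})^j$ of space, which is exponentially small. A large set survives all scales, and the nodes above it must form new clusters at every scale.

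This argument needs high dimension, and we expect the conclusion to fail in the plane. We have not proved the following.

**Conjecture 4.3.** *For $k=3$, w.h.p. every optimal clustering has $N_3=O(\log n)$.*

### 4.2 Proofs

We use two published results.

**Theorem 4.4 (Grothendieck [5]; the constant follows from Krivine [8]).** *For a real matrix $(F_{ij})$ and vectors $U_i,U'_j$ in the unit ball of a real Hilbert space,*
$$\Big|\sum F_{ij}\,U_i\cdot U'_j\Big|\le2\max_{g_i,h_j\in[-1,1]}\Big|\sum F_{ij}g_ih_j\Big|.$$

**Theorem 4.5 (Kabatiansky and Levenshtein [7]).** *A packing of equal balls in $\mathbb R^j$ has density at most $2^{-(0.599-o(1))j}$ as $j\to\infty$.*

Boxes tile space. So for large $j$, non-overlapping equal balls inside a box fill at most a fraction $2^{-0.59j}$ of it.

#### Clusters as balls

Call $X\subseteq\Delta$ *$\eta$-small* if $|q|\le\eta$ on $X$ and $\operatorname{diam}(X)^2\le\eta$. For finite sets $A,B$, define
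$$\|F\|_{A,B}=\max_{|g|,|h|\le1}\Big|\operatorname*{avg}_{x\in A,\,y\in B}g(x)h(y)F(x,y)\Big|.$$
In this norm we can replace $w$ by $K$ with an error that does not depend on the dimension.

**Lemma 4.6.** *If $A\cup B$ is $\eta$-small and $\eta\le1/10$, then $\|w-K\|_{A,B}\le25\eta^2\|K\|_{A,B}$.*

*Proof.* Fix $p\in A$ and put $b(x)=q(x)/2-\|x-p\|^2$, so that $|b|\le\eta':=3\eta/2$. By (1), $K(x,y)$ is the inner product of
$$\Big(\tfrac{b(x)}{\sqrt{\eta'}},\ \sqrt{\eta'},\ \sqrt2(x-p)\Big)\quad\text{and}\quad\Big(\sqrt{\eta'},\ \tfrac{b(y)}{\sqrt{\eta'}},\ \sqrt2(y-p)\Big).$$
Both vectors have squared norm at most $5\eta$. Applying Theorem 4.4 to their tensor powers gives $\|K^{2i+1}\|_{A,B}\le2(5\eta)^{2i}\|K\|_{A,B}$, where powers are entrywise. Now sum the series $w-K=\sum_{i\ge1}K^{2i+1}/(2i+1)$. ∎

Call a cluster *proper* if it has at least three nodes, or consists of two nodes of non-negative height.

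**Lemma 4.7.** *There are absolute constants $\eta_0,C_0$ such that the following holds for $\eta\le\eta_0$. Let $D$ be a proper, $\eta$-small cluster of a stable clustering, with centroid $d$. Then $q(d)>0$, and its radius $\rho:=\sqrt{q(d)/2}$ satisfies:*

*(a) $\operatorname{avg}_{x\in D}|K(x,d)|\le C_0\rho^2$, and $\operatorname{avg}_{x\in D}|v\cdot(x-d)|\le C_0\rho$ for every unit vector $v$.*

*(b) If $D'$ is another proper cluster, with centroid $d'$ and radius $\rho'$, and $D\cup D'$ is $\eta$-small, then*
$$\|d-d'\|^2\ge(1-C_0\eta^2)(\rho^2+\rho'^2).$$

*(c) If $y\in D$ and $q(y)\ge0$, then*
$$\|y-d\|^2\le(1+C_0\eta^2)\big(\rho^2+q(y)/2\big),\qquad \operatorname*{avg}_{x\in D}|w(x,y)|\le C_0\big(\rho^2+q(y)\big).$$

*Proof.* We have $\operatorname{avg}_xK(x,d)=q(d)$ and
$$K(x,y)=K(x,d)+K(y,d)-q(d)+2(x-d)\cdot(y-d). \tag{8}$$
Put $\mu=\operatorname{avg}|K(x,d)|$, $\nu=\operatorname{avg}(-K(x,d))_+$, $E=\|w-K\|_{D,D}$, and
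$$\chi=\max_{\|v\|=1}\operatorname{avg}|v\cdot(x-d)|=\max_{g:D\to\{\pm1\}}\|\operatorname{avg}\,g(x)(x-d)\|.$$
By (8), $\|K\|_{D,D}\le3\mu+2\chi^2$.

To bound $\mu$, let $x\in D$ have $K(x,d)<0$. By (8), $q(x)\ge2K(x,d)-q(d)_+$. Since $f(x)\ge0$,
$$\operatorname*{avg}_{y\in D}w(x,y)\ge\frac{\phi(q(x))}{|D|}\ge0.4\big(2K(x,d)-q(d)_+\big).$$
The last step uses $\phi(q(x))\ge1.2\min(q(x),0)$ if $|D|\ge3$, and $q(x)\ge0$ if $|D|=2$. Sum over these $x$ and divide by $|D|$ to get $-\nu+E\ge-0.8\nu-0.4\,q(d)_+$. Hence
$$\mu=q(d)+2\nu\le5q(d)_++10E.$$

To bound $\chi$, let $g:D\to\{\pm1\}$. Lemma 2.2(a) gives $\operatorname{avg}g(x)g(y)w(x,y)\le\operatorname{avg}w(x,y)$, so $\operatorname{avg}g(x)g(y)K(x,y)\le\mu+2E$. By (8), it follows that $2\chi^2\le4\mu+2E$.

Altogether, $\|K\|_{D,D}\le35q(d)_++72E$. For $\eta\le1/60$, Lemma 4.6 turns this into $\|K\|_{D,D}\le70q(d)_+$. By (1), $K$ does not vanish identically on $D\times D$. So $q(d)>0$, and (a) follows.

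For $x\in D$ and $y\in D'$, write
$$\begin{aligned}K(x,y)={}&K(d,d')+2(x-d)\cdot(y-d')\\&+\big[K(x,d)-q(d)+2(x-d)\cdot(d'-d)\big]\\&+\big[K(y,d')-q(d')+2(y-d')\cdot(d-d')\big].\end{aligned}$$
By (1), the mean of $K$ over $D\times D'$ is $K(d,d')=\rho^2+\rho'^2-\|d-d'\|^2$. Put $R=\rho^2+\rho'^2+\|d-d'\|^2$. Part (a) gives $\|K\|_{D,D'}=O(R)$, so Lemma 4.6 gives
$$\operatorname*{avg}_{D\times D'}w=\rho^2+\rho'^2-\|d-d'\|^2+O(\eta^2R),$$
with absolute implied constants. The left side is non-positive by Lemma 2.2(a), which proves (b).

The same computation applies with $D'=\{y\}$, $d'=y$ and $\rho'^2=q(y)/2$. The left side is now $(f(y)+\phi(q(y)))/|D|\ge0$, which gives the first bound in (c). The second follows from $\operatorname{avg}_x|w(x,y)|\le2\|K\|_{D,\{y\}}=O(R)$. ∎

#### The upper bound

*Proof of Theorem 4.1.* Fix an absolute $\eta>0$ with $16\eta\le\eta_0$ and $C_0(16\eta)^2\le1/2$.

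*Step 1: at most $C_*$ clusters contain a node of height at least $\eta$.* Let $x$ be such a node. Since $\max_lx_l\ge\|x\|^2>1/2$, it lies in some $V_j$. Put $t=\eta/8$ and $x^\circ=(1-t)x+t\mathbf e/k$. Then $x^\circ$ lies in the compact set of points of $\Delta$ with height at least $4t$ and all coordinates at least $t/k$. Cover this set by finitely many balls of radius $t/200$ centered in it. W.h.p. each ball contains at least $c_*n$ nodes.

Let $S$ be the set of nodes in a ball containing $x^\circ$. Then $S\subseteq V_j$ and $K\ge2t$ on $S\times S$. Each $y\in S$ has $y_j\le1-t/2$, so $w(y,\cdot)$ is bounded above by a constant. Lemma 2.2(c) gives $y\in S$ with $|D(y)|\ge c_*n$. For $y'\in V_j$, since $k\ge5$,
$$K(x,y')-K(y,y')\ge2t\big(x\cdot y'-1/k\big)-t/50\ge t/20 .$$
So $f(x)\ge c_*n$ by Lemma 2.2(d).

On the other hand, $f(x)\le\sum_{y'\in D(x)}g(y')$, where $g(y')=-\log(1-\max_l y'_l)\ge0$. The sum of $g$ over all nodes is at most $C_*n$ w.h.p. This completes Step 1.

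*Step 2: at most $C_*r^{2-k}$ of the other proper clusters have radius at least $r$.* In such a cluster $D$, all heights are below $\eta$, so (1) gives
$$w(x,y)\le2\eta-\tfrac12(\eta-q(x))-\|x-y\|^2.$$
Since $f(x)\ge0$, every $x\in D$ has $q(x)\ge-3\eta$ and $\|x-d\|^2\le2\eta$. So Lemma 4.7 applies, and $\rho^2\le\eta/2$ by convexity of $q$.

If two such clusters have centroids within $\sqrt\eta$ of each other, their union is $16\eta$-small. By Lemma 4.7(b), the clusters with radius in $[r,2r]$ therefore have $r$-separated centroids. These centroids have height in $(0,8r^2]$, so they lie within $O(r^2)$ of $\Sigma$. There are thus at most $C_*r^{2-k}$ of them. Sum over dyadic ranges.

*Step 3: the remaining proper clusters contain few nodes.* Suppose $\rho<r$. By Lemma 4.7(a) and Markov's inequality, at least half the nodes of $D$ satisfy $|K(x,d)|\le C_*r^2$ and $\|x-d\|\le C_*r$. By (8), these nodes have $|q(x)|\le C_*r^2$.

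We claim that $\Pr(x_j>1/2,\ |q(x)|\le h)\le C_*h$, and we may assume $h\le1/8$. Write $x=(1-\tau)\mathbf e_j+\tau v$, where $v$ lies in the opposite facet and is independent of $\tau$. The event forces $\tau\in[1/4,1/2]$. On this interval, $\tau$ has bounded density and
$$-\partial q/\partial\tau=4(1-\tau)-4\tau\|v\|^2\ge2(1-\max_lv_l).$$
The probability is therefore at most $C_*h\sum_{l\ne j}\mathbb E(1-v_l)^{-1}$. Each $1-v_l$ is a Beta variable whose first parameter exceeds $1$, so the claim holds.

By Chernoff's bound over dyadic $h$, w.h.p. at most $C_*nh$ non-stray nodes have $|q|\le h$, for all $h\ge n^{-2/k}$. Combining the three steps,
$$N_m\le C_*\big(1+r^{2-k}+nr^2/m\big)\qquad\text{for }r\ge n^{-1/k}.$$
Take $r=(m/n)^{1/k}$. ∎

#### The lower bound

From now on $k$ is sufficiently large in terms of $a$. Put $\ell=k^{-1/3}$ and $\varepsilon=k^{-5/4}$.

Let $\mathcal F$ be the family of proper clusters that contain a node of $V_1$ with $s\le\ell$. By Lemma 3.3, all their nodes have $s\le L\ell$ and $z\le L\ell^2$. So these nodes are fringe nodes, and by (2) they form an $\eta$-small set with $\eta=C\ell^2$. Lemma 4.7 therefore applies throughout $\mathcal F$, with $C_0\eta^2\le\varepsilon$.

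We first show that no ball is large. Otherwise, a copy of the cluster shifted toward the interior of the simplex would contain far more nodes, and would force a much larger competing cluster.

**Lemma 4.8.** *W.h.p., in every stable clustering, each $D\in\mathcal F$ has radius $\rho\le4k^{-3/4}$.*

*Proof.* Put $t=k^{-3/2}$ and $\Lambda=100k^3=100/t^2$. Partition the range of $(s,u)$, with $0<s\le L\ell$, into finitely many pieces $R$ of positive measure and diameter at most $t$. Let $Z(R,i)$ be the set where $(s,u)\in R$ and $it\le z<(i+1)t$. For $0\le i\le L\ell^2/t=Lk^{5/6}$, the density formula of Section 3.3 gives
$$\frac{\Pr Z(R,i+2)}{\Pr Z(R,i)}\ge c\Big(1+\frac2{i+1}\Big)^{\beta-1}\ge c\exp(ck^{1/6})>2\Lambda,$$
because $\beta\ge a(k-2)$. So w.h.p. each $Z(R,i+2)$ has at least $\Lambda$ times as many nodes as $Z(R,i)$.

To each $x\in D\cap Z(R,i)$, assign $\Lambda$ nodes of $Z(R,i+2)$, using no node twice. Let $S$ be the set of assigned nodes. If $y$ is assigned to $x$, then $t\le z_y-z_x\le3t$. By (2),
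$$t/2\le K(x,y')-K(y,y')\le4t\qquad\text{whenever }|s_{y'}|,z_{y'}\le1/100. \tag{9}$$

Suppose $\rho^2>16t$. The proof of Lemma 4.7 gives $\operatorname{avg}_{D\times D}w\ge2\rho^2-O(\eta^2\rho^2)\ge\rho^2$. Applying (9) in each argument gives $\operatorname{avg}_{S\times S}w\ge\rho^2-9t\ge7t$. The diagonal contributes at most $1/|S|\le t$ to this average. So Lemma 2.2(c) gives $y\in S$ with
$$\sum_{y'\in D(y)\setminus\{y\}}w(y,y')_+\ge3t\Lambda|D|.$$

This node is not stray, and it has $s_y>0$ and $z_y<1/2$, so $y\in V_1$. By (3), $w(y,y')\le1$, and hence $|D(y)|\ge3t\Lambda|D|$. By Lemma 3.3, (9) applies to every $y'\in D(y)$. If $y$ was assigned to $x$, then Lemma 2.2(d) gives
$$f(x)\ge(3t\Lambda|D|-2)\,t/2-1\ge150|D|-2.$$
But $f(x)\le|D|$ by (3), a contradiction. ∎

These balls can still be too large, compared with the simplex, for a packing argument in the full dimension. We therefore use a piece of $\Sigma$ that resembles a low-dimensional face at coarse scales and gains dimensions at finer scales.

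Let $\delta$ be the power of two in $(k^{-0.7}/2,\,k^{-0.7}]$, and let $j_0=\lceil k^{0.01}\rceil$. Define
$$\delta_l=\delta\,2^{-(l-j_0)_+},\qquad \Pi=\prod_{l=3}^k[\delta_l,2\delta_l).$$
For $\xi\in\Pi$, put $z=\sum_l\xi_l$, $s=(2z-z^2-2\|\xi\|^2)^{1/2}$, and
$$\Psi(\xi)=\Big(\frac{1-z+s}2,\ \frac{1-z-s}2,\ \xi\Big).$$
By (2), $\Psi(\xi)\in\Sigma$. We have $\delta\le z\le2j_0\delta$ and $z\le s^2\le2z$, so $z<s\le\ell/2$. The closure of $\Psi(\Pi)$ lies in the relative interior of $\Delta$ and in $\{x_1>1/2\}$. Since $|\partial s/\partial\xi_l|\le\delta^{-1/2}$, the map $\Psi$ is $k$-Lipschitz.

A *level-$i$ cell* is a non-empty intersection of $\Pi$ with a half-open dyadic cube of side $2^{-i}$. It is a box with sides $\min(\delta_l,2^{-i})$. Put $J=\lceil3\log_2k\rceil$.

**Lemma 4.9.** *Consider a finite family of pairs $(d,\rho)$ with $d\in\Delta$ and $0<\rho\le4k^{-3/4}$. Suppose that any two members satisfy $\|d-\tilde d\|^2\ge(1-\varepsilon)(\rho^2+\tilde\rho^2)$. Then for each $r=2^{-i}\le1$ there is a union $\Omega_i$ of level-$(i+J)$ cells such that*

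- *$\operatorname{vol}\Omega_i\ge c_*\,r^{3\cdot0.96^k}$, where $c_*$ depends only on $k$;*
- *$\|\Psi(\xi)-d\|>(1+\varepsilon)\rho$ for all $\xi\in\Omega_i$ and all members with $\rho>r$.*

*Proof.* A member has *scale $i$* if $r<\rho\le2r$. Let $B_i$ be the union of the level-$(i+J)$ cells that contain some $\xi$ with $\|\Psi(\xi)-d\|\le(1+\varepsilon)\rho$ for a member of scale $i$. Set $\Omega_i=\Pi\setminus\bigcup_{i'\le i}B_{i'}$. Only the volume bound needs proof.

If $r\ge4k^{-3/4}$, then $B_i$ is empty, and we put $p_i=0$. Otherwise $H:=2^{12}r\le\delta$. Let $j$ be the largest index with $\delta_j\ge\varepsilon r/4$, so that $j\ge j_0$, and put $p_i=0.96^j$. We claim that
$$\operatorname{vol}(B_i\cap Q)\le p_i\operatorname{vol}Q\qquad\text{for every level-}(i-12)\text{ cell }Q. \tag{10}$$

*Step 1: restriction to $j$ coordinates.* The image of a level-$(i+J)$ cell has diameter at most $\varepsilon r$. So for each $\xi\in B_i\cap Q$, the point $x=\Psi(\xi)$ satisfies $\|x-d\|\le(1+2\varepsilon)\rho$ for some member of scale $i$. Call the members that arise in this way *relevant*.

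Split $x=(x',x'')$ and $d=(d',d'')$ after coordinate $j$, and put $\omega=\|d''\|$. We have $\|x''\|\le\mathbf e\cdot x''\le\varepsilon r$. The entries of $x$ and $d$ are non-negative and sum to one, so
$$\|x'-d'\|^2+\omega^2\le(1+7\varepsilon)\rho^2,\qquad \sqrt k\,\|x'-d'\|\ge\mathbf e\cdot d''-\mathbf e\cdot x''\ge\omega-\varepsilon\rho .$$
These imply
$$b^2:=\rho^2-\omega^2\ge\rho^2/(4k).$$
Indeed, this is clear if $\omega^2\le\rho^2/2$. Otherwise $b^2+7\varepsilon\rho^2\ge\rho^2/(3k)$, and $\varepsilon=o(1/k)$.

Thus $\varepsilon\rho^2\le4k^{-1/4}b^2$, and so $\|x'-d'\|\le1.001\,b$. For two relevant members we have $d''\cdot\tilde d''\ge0$, which gives
$$\|d'-\tilde d'\|^2\ge(1-\varepsilon)(\rho^2+\tilde\rho^2)-\omega^2-\tilde\omega^2\ge0.99\,(b^2+\tilde b^2).$$

*Step 2: packing at one scale.* We have $r/(2\sqrt k)\le b\le2r$. Divide the relevant members into $O(\log k)$ classes of the form $b_0\le b\le1.001\,b_0$, with $b_0$ in the same range. Consider a class with $T$ members. By Step 1, the balls of radius $0.7b_0$ about their points $d'\in\mathbb R^j$ are disjoint.

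The first $j$ coordinates of $\Psi(Q)$ lie in a box with two sides $k^2H$ and $j-2$ sides $H$. Each of the disjoint balls lies within distance $1.703\,b_0\le H/1000$ of this box. Writing $v_j$ for the volume of the unit ball in $\mathbb R^j$, Theorem 4.5 gives
$$T\,v_j\,(0.7b_0)^j\le2^{-0.59j}\,k^4\,(1.002H)^j .$$

Now project $Q$ onto coordinates $3,\dots,j$. All but $O(\log k)$ sides of the projection equal $H$, and the others are at least $\varepsilon r/4$. So its volume is at least $H^{j-2}k^{-O(\log k)}$. The points of $B_i\cap Q$ accounted for by this class project into $T$ balls of radius $1.003\,b_0$. The fraction of $Q$ that they occupy is therefore at most
$$k^{O(\log k)}\,\frac{v_{j-2}}{v_j}\Big(\frac H{b_0}\Big)^2\Big(\frac{2^{-0.59}\cdot1.002\cdot1.003}{0.7}\Big)^j\le k^{O(\log k)}\,0.954^j .$$
Here we used $v_{j-2}/v_j=j/(2\pi)$. Since $j\ge k^{0.01}$, summing over the classes proves (10).

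*Step 3: combining the scales.* As in [11], we show by induction that
$$\operatorname{vol}\Omega_i\ge(1-2p_i)\operatorname{vol}\Omega_{i-1},$$
where $\Omega_i=\Pi$ for $i<0$. The induction hypothesis gives
$$\operatorname{vol}\Omega_{i-1}\ge(1-2\cdot0.96^{j_0})^{J+11}\operatorname{vol}\Omega_{i-J-12}\ge\tfrac12\operatorname{vol}\Omega_{i-J-12}.$$
The set $\Omega_{i-J-12}$ contains $\Omega_{i-1}$ and is a union of level-$(i-12)$ cells. So (10) gives
$$\operatorname{vol}(B_i\cap\Omega_{i-1})\le p_i\operatorname{vol}\Omega_{i-J-12}\le2p_i\operatorname{vol}\Omega_{i-1},$$
which completes the induction. Once $i$ exceeds a bound depending only on $k$, we have $j=k$, and then $1-2p_i\ge2^{-3\cdot0.96^k}$. ∎

*Proof of Theorem 4.2.* Consider dyadic $r=2^{-i}\le c_*$ with $nr^k\ge\log^2n$, and put $h=\varepsilon r/8$. For $p=\Psi(\xi)$, where $\xi$ is the center of a level-$(i+J)$ cell, let
$$S(p)=\{\text{nodes }y:\ \|y-p\|\le h,\ \ 8h^2\le q(y)\le9h^2\}.$$
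For small $r$, these nodes lie in $V_1$ and have $s\le\ell$. The defining region has $(k-1)$-dimensional volume at least $c_*h^{k-2}h^2$, and the density is bounded below on it. There are polynomially many pairs $(r,p)$. By Chernoff's bound, w.h.p. $|S(p)|\ge c_*nr^k$ for all of them.

Fix a stable clustering. By Lemmas 4.7(b) and 4.8, the centroids and radii of the clusters in $\mathcal F$ satisfy the hypotheses of Lemma 4.9. Choose a maximal $5r$-separated set among the centers of the cells of $\Omega_i$. By the volume bound, it has at least
$$c_*\,r^{-(k-2)+3\cdot0.96^k} \tag{11}$$
elements. Their images $p$ are also $5r$-separated, since $\Psi$ retains the coordinates of $\xi$.

Fix one such $p$. By (1), $K\ge4h^2$ on $S(p)\times S(p)$. Lemma 2.2(c) gives $y\in S(p)$ whose cluster $D$ satisfies
$$\sum_{x\in D\setminus\{y\}}w(x,y)_+\ge2h^2(|S(p)|-1)\ge c_*nr^{k+2}. \tag{12}$$
If $D$ consisted of $y$ and one node of negative height, then by (1) the left side would be at most $9h^2$. This is impossible, because $|S(p)|\ge c_*\log^2n$. So $D$ is proper and belongs to $\mathcal F$. By Lemma 4.7(c),
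$$\|p-d\|\le(1+\varepsilon/2)\rho+4h=(1+\varepsilon/2)\rho+\varepsilon r/2 .$$
If $\rho>r$, this contradicts the second property of $\Omega_i$. Hence $\rho\le r$ and $\|p-d\|\le2r$, so distinct points $p$ give distinct clusters. Lemma 4.7(c) also bounds the left side of (12) by $2C_0r^2|D|$. Therefore $|D|\ge c_*nr^k$.

Given $m$, take the smallest dyadic $r$ for which this size bound is at least $m$ and $nr^k\ge\log^2n$. The condition $m\le c_*n$ ensures that $r$ is small enough. Then (11) gives
$$N_m\ge c_*\Big(\frac n{\max(m,\log^2n)}\Big)^{1-2/k-(3/k)\,0.96^k}.$$
Since $3/k<1$, the slack in the exponent absorbs the logarithm, and the theorem follows. ∎

## 5 Conclusions

In the NFM with Dirichlet features, the Correlation Clustering objective finds the true number of clusters only when $k=2$. For every $k\ge3$ it creates at least logarithmically many large spurious clusters. For large $k$, the cluster sizes follow a power law whose exponent is within $0.96^k$ of $1-2/k$. Solving the optimization problem more accurately cannot remove these clusters. This supports the decision in [9] to aim only at nodes with strong membership and to allow others to be discarded.

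Our results are asymptotic, and the value of $k_0(a)$ given by the proof is very large. We have not determined the exact exponent, the smallest $k$ with polynomial growth, or whether Theorem 3.1 is sharp for $k=3$.

## References

[1] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.* 35, 2006.

[2] N. Bansal, A. Blum and S. Chawla. Correlation clustering. *Machine Learning* 56, 2004.

[3] V. Cohen-Addad, D. R. Lolck, M. Pilipczuk, M. Thorup, S. Yan and H. Zhang. Combinatorial correlation clustering. *STOC*, 2024.

[4] E. Davis and S. Sethuraman. Consistency of modularity clustering on random geometric graphs. *Ann. Appl. Probab.* 28, 2018. arXiv:1604.03993.

[5] A. Grothendieck. Résumé de la théorie métrique des produits tensoriels topologiques. *Bol. Soc. Mat. São Paulo* 8, 1953.

[6] T. Joachims and J. Hopcroft. Error bounds for correlation clustering. *ICML*, 2005.

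[7] G. A. Kabatiansky and V. I. Levenshtein. Bounds for packings on a sphere and in space. *Problems of Information Transmission* 14, 1978.

[8] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.* 31, 1979.

[9] J. Majmudar and S. Vavasis. Robust correlation clustering with asymmetric noise. arXiv:2110.08385, 2021.

[10] J. W. Miller and M. T. Harrison. Inconsistency of Pitman–Yor process mixtures for the number of components. *J. Mach. Learn. Res.* 15, 2014.

[11] Y. Peres and W. Schlag. Two Erdős problems on lacunary sequences: chromatic number and Diophantine approximation. *Bull. London Math. Soc.* 42, 2010. arXiv:0706.0223.

[12] C. Swamy. Correlation clustering: maximizing agreements via semidefinite programming. *SODA*, 2004.

[13] N. Veldt, A. Wirth and D. F. Gleich. Correlation clustering with low-rank matrices. *WWW*, 2017. arXiv:1611.07305.
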